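\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\lip}[1]{\|#1\|_{\rm L}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{corollary}[theorem]{\textbf{Corollary}}

\title{\LARGE \bf Graph-independent sampling bounds for consensus on directed graphs with asynchronous sampled-data exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section*{Abstract}
We study identical single-input single-output linear agents that use their own state continuously and receive their neighbors' outputs through sample-and-hold. Each agent transmits on its own non-periodic clock. We ask whether some bound on the inter-sampling intervals guarantees consensus on every fixed directed graph with a spanning tree.

Let $G$ be the stable, strictly proper transfer function of an agent, with $G(0)=1$, and let $\sigma$ be the largest real part of its poles. We prove that such a bound can exist only if $|G(s)|\le G(\re s)$ in the whole half-plane $\re s>\sigma$. Otherwise, however fast the sampling, every sufficiently long directed cycle is unstable under some schedule. This happens even when continuous exchange gives consensus on all graphs with a spanning tree. The proof does not estimate the length of the cycle. Conversely, a bound exists if the inequality is strict off the real axis and $\sigma$ is the only pole with real part $\sigma$.

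For double integrators with a PD-type rule the answer is complete: either all bounded intervals are tolerated or no graph-independent bound exists, and we give the gains for each case. When only positions are exchanged, the damping ratio must be at least $1$, against $1/\sqrt2$ for continuous exchange.

\section{Introduction}

A consensus protocol is usually designed as if information flowed continuously, and is then implemented with sampled messages. The hope is that sampling fast enough preserves the design. For a protocol that must run on an unknown network, ``fast enough'' should not depend on the network.

Zareh {\em et al.} \cite{zareh} considered double integrators that know their own state at all times and receive non-periodic samples from their neighbors. They obtained sufficient conditions for consensus on a given undirected graph with a common clock, and also tested a variant in which only positions are transmitted. Among the problems they left open are unknown topologies, taken up in \cite{zareh2}, and transmissions that are not simultaneous. We treat these two together, for directed graphs and agents of any order.

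Two kinds of graph-independent guarantees are known. The first rests on averaging. Single integrators tolerate asynchronous sampling and bounded delays \cite{xiaowang}, and so do second-order agents with enough local damping \cite{qingao,abdessameud}. In terms of the transfer function $G$ from received to transmitted signal, averaging corresponds to a nonnegative impulse response. This property is also used for vehicle platoons \cite{lunze}.

The second kind rests on the much weaker condition $|G(\ii\omega)|<1$ for $\omega\neq0$, a strict form of the usual test for string stability. It covers continuous exchange and constant delays \cite{leespong}, and the high powers of such a transfer function typically behave like a diffusion, even in the maximum norm \cite{thomee}. One may therefore expect it to survive sufficiently fast sampling. We show that it does not.

Other related work includes sufficient conditions for asynchronous sampling that depend on the graph \cite{xiaoshiren}, instabilities of large networks that are already present with continuous exchange \cite{tegling}, and the effect of network perturbations on the agreement trajectory \cite{barkai}. In chaotic relaxation \cite{chazan}, delays of whole iterations can turn negative coefficients into instability. Here there is no transmission delay, and the sampling intervals are arbitrarily short compared with the time constants of an agent.

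Let $G$ be stable and strictly proper, with $G(0)=1$, and let $\sigma$ be the largest real part of its poles. The decisive property is
\begin{equation}\label{ridge}
|G(\kappa+\ii\omega)|\le G(\kappa)\quad\text{for all }\kappa>\sigma,\ \omega\in\rea .
\end{equation}
The usual frequency test concerns only the line $\kappa=0$. Our results are as follows.
\begin{itemize}
\item If \eqref{ridge} fails, arbitrarily fast asynchronous sampling can destabilize long directed cycles. This covers every agent whose slowest poles are all non-real, however well damped.
\item If \eqref{ridge} is strict for $\omega\ne0$, and $\sigma$ is the only pole with real part $\sigma$, one sampling bound works for all fixed graphs with a spanning tree. The impulse response may change sign.
\item For second-order agents with a PD-type rule, the largest graph-independent bound is either zero or infinite, and we determine which for all gains.
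\end{itemize}
The negative result uses directed graphs and worst-case schedules. It does not contradict the results of \cite{zareh,zareh2} on undirected graphs.

Inequality \eqref{ridge} is the \emph{ridge property} from the theory of characteristic functions \cite{linnik}. Its connection with the positivity of high powers of polynomials and power series is due to De Angelis \cite{deangelis}; see also \cite{michelen}. To our knowledge, its role in sampled-data networks is new.

Section~\ref{sec:not} fixes the notation and Section~\ref{sec:prob} states the problem. Section~\ref{sec:conv} contains the analysis and the main theorem. Examples follow in Section~\ref{sec:ex} and open questions in Section~\ref{sec:concl}.

\section{Notation and Preliminaries}\label{sec:not}

A graph on $n$ agents is given by a row-stochastic matrix $W=[w_{ij}]$, where $w_{ij}>0$ means that there is an edge from $j$ to $i$. Self loops are allowed. A \emph{root} is an agent from which all others can be reached. The graph is \emph{rooted} if it has a root, that is, a spanning tree. In the \emph{directed cycle}, agent $i+1$ listens only to agent $i$, modulo $n$.

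A convolution operator and its transfer function are denoted by the same letter, so that $He^{st}=H(s)e^{st}$. The operator with the reflected kernel is $H^*$. For a function $f$ on $\rea$, $\lip{f}$ is the larger of $\sup|f|$ and its Lipschitz constant, and $\|f\|_{1,1}=\int(|f|+|f'|)$. The mean of a periodic function is $\langle f\rangle$, and $1_J$ is the indicator of $J$. Vectors carry the maximum norm. The constant $C$ may change from line to line.

We use the following consequence of the Berger--Wang theorem \cite{bergerwang}.

\begin{lemma}\label{lem:bw}
Let $\Sigma$ be a bounded set of square matrices and let
$$\rho(\Sigma)=\lim_{k\to\infty}\ \sup_{\Phi_1,\ldots,\Phi_k\in\Sigma}\|\Phi_k\cdots\Phi_1\|^{1/k}.$$
If $\rho(\Sigma)>1$, some finite product of matrices in $\Sigma$ has an eigenvalue of modulus greater than one.
\end{lemma}

\section{Problem Statement}\label{sec:prob}

Consider the network
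\begin{equation}\label{agent}
\dot\xi_i=F\xi_i+bu_i,\quad y_i=c^T\xi_i,\quad u_i=\sum_j w_{ij}\hat y_j ,
\end{equation}
where $\hat y_j(t)$ is the value of the scalar $y_j$ at the latest sampling instant of agent $j$. Before the first sample it has an arbitrary initial value. The full state $z$ consists of the $\xi_i$ and the held values.

The matrix $F$ includes the continuous feedback of the agent's own state and is assumed Hurwitz. Let $g(t)=c^Te^{Ft}b$ for $t\ge0$, let $g(t)=0$ for $t<0$, and let $G$ be its Laplace transform. We assume $G(0)=1$, so that every common constant output is an equilibrium. As above, $\sigma<0$ is the largest real part of a pole of $G$.

A \emph{$\bar\tau$-schedule} gives each agent $j$ sampling instants $t^j_k\to\infty$ with
$$0\le t^j_0\le\bar\tau,\qquad 0<t^j_{k+1}-t^j_k\le\bar\tau .$$
It is \emph{repeating} if the whole pattern is periodic in time; the intervals within the pattern may differ. The network reaches \emph{consensus} if, for every initial state, there is $\gamma\in\rea$ such that $\xi_i(t)\to-F^{-1}b\gamma$ for all $i$. In that case $y_i(t)\to\gamma$.

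The \emph{graph-independent sampling margin} $\tau^*\in[0,\infty]$ is the supremum of the $\bar\tau$ for which consensus is reached on every rooted graph under every $\bar\tau$-schedule. It is zero if there is no such $\bar\tau$. Our aim is to decide when $\tau^*>0$.

The main example is the PD-type protocol
\begin{equation}\label{pd}
\begin{aligned}
\dot x_i&=v_i,\\
\dot v_i&=-k_px_i-k_dv_i+\sum_jw_{ij}(k_p\hat x_j+k_v\hat v_j),
\end{aligned}
\end{equation}
with $k_p,k_d>0$ and $k_v\in\rea$. It has the form \eqref{agent} with $y_i=x_i+(k_v/k_p)v_i$ and
\begin{equation}\label{Gpd}
G(s)=\frac{k_vs+k_p}{s^2+k_ds+k_p}.
\end{equation}
The two protocols of \cite{zareh} are the cases $k_v=k_d$ and $k_v=0$.

For comparison, suppose that the exchange is continuous, that $|G(\ii\omega)|<1$ for $\omega\ne0$, and that $G'(0)\ne0$. Then consensus is reached on every rooted graph. Indeed, the characteristic polynomial is the product of $\det(sI-F)(1-\lambda G(s))$ over the eigenvalues $\lambda$ of $W$. These satisfy $|\lambda|\le1$, and $\lambda=1$ is simple. By the maximum principle, the only root with $\re s\ge0$ is a simple root at zero. For \eqref{Gpd}, these assumptions amount to
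\begin{equation}\label{cont}
k_d^2-k_v^2\ge2k_p .
\end{equation}

\section{Convergence properties}\label{sec:conv}

The first subsection prepares the proof that \eqref{ridge} is necessary. The second establishes the sufficient conditions and states the main theorem.

\subsection{Stability analysis}

The argument has four steps. We first reduce instability of cycles to amplification along an open string of agents. We then show that the choice of sampling instants acts as a small multiplicative control. If \eqref{ridge} fails, this control can reverse the sign of an arbitrarily slow exponential. Finally, reversing the tail of a step-like signal makes the step slightly higher, and this rules out any uniform bound on the amplification.

Fix $h\in(0,1]$ with $\int_0^h|g|\le1$. An \emph{$h$-sampler} is a sample-and-hold operator on $\rea$ whose instants are locally finite and at most $h$ apart. For a bounded measurable $y$, define
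\begin{equation}\label{N}
N(y)=\sup|(\Pi y)(t)-(\Pi y)(t')|\in[0,\infty].
\end{equation}
The supremum is over $|t-t'|\le h$ and over all strings $\Pi=GS_mG\cdots S_1G$, with $m\ge0$ and $h$-samplers $S_k$.

Each functional in \eqref{N} is integration against an $L^1$ function. Hence $N$ is a shift-invariant seminorm that vanishes on constants, satisfies the triangle inequality for integrals, and is lower semicontinuous under bounded pointwise convergence. Moreover $N(SGy)\le N(y)$ for every $h$-sampler $S$. Let
$$N_0=\sup\{N(1_J):J\text{ an interval of length at most }h\}.$$

The first lemma uses the fact that a single extra sample is a rank-one perturbation. Related overshoot bounds for desynchronized iterations appear in \cite{kozyakin}.

\begin{lemma}\label{lem:cycle}
If $N_0>2$, every sufficiently long directed cycle has an unbounded solution under some repeating $2h$-schedule.
\end{lemma}

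{\em Proof:} Choose $J=[0,a)$ with $a\le h$, a string $\Pi$ with $m$ samplers, and $t-h\le t'<t$, such that
$$\Lambda=(\Pi1_J)(t)-(\Pi1_J)(t')$$
has modulus greater than $2$. Since $\int_0^h|g|\le1$, we have $|\Pi1_J|\le1$ on $(-\infty,h]$. Thus $t>h$.

On the cycle, the held values are the inputs $u_i$. Let $\Sigma$ be the set of transition matrices of $z$ over $[0,t]$, for all finite sampling patterns in which each agent samples in every closed subinterval of length $h$. This set is bounded, by Gronwall's inequality, and invariant under cyclic relabeling of the agents. Concatenations of such patterns are $2h$-schedules.

Let $\Phi\in\Sigma$ correspond to the following pattern.
\begin{itemize}
\item Agents $1,\ldots,m$ follow $S_1,\ldots,S_m$.
\item Agent $m+1$ samples at $t',t'-h,\ldots$, and not after $t'$.
\item Agents $m+2,\ldots,n-1$ sample at multiples of $h$.
\item Agent $n$ samples at $a,a+h,\ldots$
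\end{itemize}
Start from the state $e$ with $u_1=1$ and all other entries zero. By induction, $y_{m+2+k}=0$ on $[0,kh]$. If $(n-m-2)h\ge t$, then $y_n=0$ on $[0,t]$. On this interval $u_1=1_J$ and $y_{m+1}=\Pi1_J$.

Let $\Phi'\in\Sigma$ be obtained by adding a sample of agent $m+1$ at time $t$. This changes only $u_{m+2}$, and changes it by $\Lambda$. Hence $R(\Phi'-\Phi)e=\Lambda e$, where $R$ is the cyclic relabeling that takes $m+2$ to $1$.

The $k$-th power of $R(\Phi'-\Phi)$ is $R^k$ times a signed sum of $2^k$ products of $k$ matrices in $\Sigma$. Therefore $|\Lambda|\le2\rho(\Sigma)$, so $\rho(\Sigma)>1$. Repeating the product given by Lemma~\ref{lem:bw} yields the required schedule. \hfill$\square$

\medskip
We next describe the control. Let
$$(Dy)(t)=\int_0^h\frac{h-r}{h^2}\big(y(t-r)-y(t)\big)\,dr .$$
Then $D(0)=0$, $D'(0)=-h/6$, and $D(s)=-hs/6+O(h^2)$ for fixed $s$. Define
$$A(s)=e^{a_0s}\big(1+\tfrac14D(s)\big)G(s),\quad B(s)=e^{a_0s}D(s)G(s),$$
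with the time shift $a_0\in\rea$ chosen so that $A'(0)=0$. Thus
\begin{equation}\label{moments}
A(0)=1,\quad A'(0)=B(0)=0,\quad B'(0)\ne0 .
\end{equation}
The kernels of $A$ and $B$ belong to the class $\mathcal K$ of real functions $k$ with $\int|k(r)|e^{-\kappa r}dr<\infty$ for all $\kappa>\sigma$. We call a function $\eta$ \emph{admissible} if $\lip\eta\le1/8$.

\begin{lemma}\label{lem:control}
If $\eta$ is admissible and $y$ is bounded, then
$$N(Ay+\eta\,By)\le N(y).$$
\end{lemma}

{\em Proof:} By shift invariance, it suffices to prove $N((I+\theta D)Gy)\le N(y)$ when $1/8\le\theta\le3/8$ and $|\theta'|\le1/8$. For $a\in\rea$ put
$$q_a(t)=\theta(t)(a+h-t)/h^2,\qquad a\le t\le a+h .$$
This function is nonincreasing because $h|\theta'|\le\theta$. Also $q_a(a)\le3/(8h)$ and $q_a(a+h)=0$.

Choose a parity by tossing a fair coin. For each integer $k$ of that parity, independently choose at most one interval $[a,a')$, with $kh\le a<(k+1)h$ and $a<a'\le a+h$, according to the density $-2q_a'(a')\,da\,da'$. Its total mass is at most $3/4$, so this is possible. The chosen intervals are disjoint.

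Let $\tilde Sf$ equal $f(a)$ on each chosen interval $[a,a')$ and equal $f$ elsewhere. Its expectation at time $t$ is
$$f(t)+\int_{t-h}^tq_a(t)\big(f(a)-f(t)\big)da=(f+\theta Df)(t).$$
The function $Gy$ is bounded and continuous. Sampling more and more finely outside the chosen intervals therefore exhibits $\tilde SGy$ as a bounded pointwise limit of functions $SGy$, with $h$-samplers $S$. Hence $N(\tilde SGy)\le N(y)$, and we take expectations. \hfill$\square$

\medskip
Let $\mathcal H$ be the set of convolution operators $H$ with kernel in $\mathcal K$, with $H(0)=1$, and with $N(Hy)\le N(y)$ for all bounded $y$.

Suppose that $P$ is a finite product of members of $\mathcal H$ and of operators $A+\eta B$, where the $\eta$ are admissible and have a common period. The kernel of $P$ is dominated by a convolution kernel in $\mathcal K$, and $P1=1$. Averaging the time-shifted copies of $P$ over one period thus gives an operator $\bar P\in\mathcal H$, with
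\begin{equation}\label{avg}
\bar P(\kappa)=\langle e^{-\kappa t}Pe^{\kappa t}\rangle,\qquad\kappa>\sigma .
\end{equation}

For the rest of this subsection, assume that \eqref{ridge} fails. Then there is $s_*=\kappa_*+\ii\omega$, with $\kappa_*>\sigma$, $\kappa_*\ne0$ and $\omega\ne0$, such that $|G(s_*)|>G(\kappa_*)$ and $G>0$ on the closed segment $I_*$ between $0$ and $\kappa_*$. This follows by continuity if $G$ has no zero in $(\sigma,\infty)$. Otherwise, take $\kappa_*$ just short of the real zero in that interval nearest to the origin, and choose $\omega$ so that $G$ does not vanish at height $\omega$ above that zero.

For all sufficiently small $h$ we then have
\begin{equation}\label{seed}
|A(s_*)|>A(\kappa_*),\qquad B(s_*)\ne0 .
\end{equation}
Fix such an $h$. For real $\kappa\neq0$, $D(\kappa)$ has the sign of $-\kappa$ and exceeds $-1/2$. Hence $A>0$ on $I_*$, and $B$ has a constant nonzero sign on $I_*\setminus\{0\}$.

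The next lemma carries the failure of \eqref{ridge} from $\kappa_*$ to the origin in small steps. The accumulation of small changes of slope is similar in spirit to the growth of velocities of action minimizers in \cite{khanin}.

\begin{lemma}\label{lem:sign}
For every $\kappa\in I_*\setminus\{0\}$ there is $H\in\mathcal H$ with $H(\kappa)<0$.
\end{lemma}

{\em Proof:} \emph{Step 1: the point $\kappa_*$.} Let $\eta_1=\varepsilon\cos\omega t$ and $\eta_2=\varepsilon\cos(\omega t+\vartheta)$, with $\varepsilon>0$ small enough that both are admissible. For $P=(A+\eta_2B)A^k(A+\eta_1B)$, eq.~\eqref{avg} gives
$$\bar P(\kappa_*)=A(\kappa_*)^{k+2}+\tfrac{\varepsilon^2}{2}B(\kappa_*)\re\big[e^{-\ii\vartheta}B(s_*)A(s_*)^k\big].$$
By \eqref{seed}, this is negative for large $k$ and a suitable $\vartheta$.

\emph{Step 2: slow modulations can be produced exactly.} Let $I\subset I_*\setminus\{0\}$ be a compact interval. We claim that there is $\delta_1>0$ with the following property. For $\kappa\in I$ and every periodic $f$ with Lipschitz constant at most $\delta_1$, some product of operators $A+\eta B$ maps $e^{\kappa t}$ to a positive multiple of $e^{\kappa t+f}$. The $\eta$ are admissible and have the period of $f$.

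Put $\zeta_j=A(\kappa)^je^{\kappa t+jf/k}$ for $0\le j\le k$. If $\mathsf a$ is the kernel of $A$, then
$$\frac{A\zeta_j}{\zeta_j}(t)=\int\mathsf a(r)e^{-\kappa r}e^{(j/k)(f(t-r)-f(t))}dr .$$
The function $t\mapsto f(t-r)-f(t)$ is bounded by $\delta_1|r|$ and is $2\delta_1$-Lipschitz. So $A\zeta_j/\zeta_j=A(\kappa)+O(\delta_1)$ in the norm $\lip\cdot$, uniformly in $\kappa\in I$, $f$, $j$ and $k$. The same holds for $B$, and $B(\kappa)$ is bounded away from zero on $I$. Therefore
$$\eta_j=(\zeta_{j+1}-A\zeta_j)/(B\zeta_j)$$
satisfies $\lip{\eta_j}=O(\delta_1+\sup|f|/k)$ for large $k$. It is admissible if $\delta_1$ is small and $k$ is large, and $(A+\eta_jB)\zeta_j=\zeta_{j+1}$. This proves the claim.

By reflection, products of operators $A^*+\eta B^*$ likewise map $e^{-\kappa t}$ to a positive multiple of $e^{-\kappa t+f}$.

\emph{Step 3: moving the sign.} Let $\kappa,\kappa'\in I$ with $|\kappa-\kappa'|\le\delta_1/2$, and let $H\in\mathcal H$ satisfy $H(\kappa')<0$. Let $d(t)$ be the distance from $t$ to $\ell\mathbb Z$, and set
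$$f_1(t)=(\kappa'-\kappa)\,d(t+\ell/4),\qquad f_2=-f_1-\tfrac{\delta_1}{2}d .$$
Step 2 gives a product $P_1$ that maps $e^{\kappa t}$ to a positive multiple of $\zeta=e^{\kappa t+f_1}$.

Since $A$ and $B$ commute, we have
\begin{equation}\label{dual}
\langle\nu\cdot B(A+\eta B)y\rangle=\langle(A^*\nu+\eta B^*\nu)\cdot By\rangle
\end{equation}
whenever $e^{\kappa t}\nu$ and $e^{-\kappa t}y$ are bounded and $\ell$-periodic. By \eqref{dual} and the reflected claim, there is a product $P_2$ such that $\langle e^{-\kappa t}BP_2y\rangle$ is a fixed positive multiple of $\langle e^{-\kappa t+f_2}By\rangle$. For $P=P_2HP_1$, it follows that $B(\kappa)\bar P(\kappa)$ is a positive multiple of
\begin{equation}\label{pair}
\int_{-\ell/2}^{\ell/2}e^{-\delta_1|t|/2}\,\frac{(BH\zeta)(t)}{\zeta(t)}\,dt .
\end{equation}

On $[-\ell/4,\ell/4]$, $\zeta$ is a multiple of $e^{\kappa't}$. The quotient in \eqref{pair} is thus bounded uniformly in $\ell$ and tends pointwise to $B(\kappa')H(\kappa')$ as $\ell\to\infty$. Since $B(\kappa)$ and $B(\kappa')$ have the same sign, $\bar P(\kappa)<0$ for large $\ell$.

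Taking $I$ to join $\kappa_*$ to the desired point, we finish in finitely many such steps. \hfill$\square$

\medskip
We now turn to step-like signals. A \emph{front} is a $C^3$ function $\psi$ that increases from $0$ to $1$, with $\psi'>0$ and $|\psi''|,|\psi'''|\le\delta\psi'$. Here $\delta>0$ is a small constant, fixed below. The function
$$\varphi(t)=1/(1+e^{-\delta t})$$
is a front, and so is every average of its translates. It satisfies $\frac\delta4e^{-\delta|t|}\le\varphi'(t)\le\delta e^{-\delta|t|}$.

Let $\psi$ be a front, let $0\le a\le\delta$, and let $p\in C^1$ satisfy $|p|,|p'|\le\delta\psi'$. Since $\psi'(t-r)\le e^{\delta|r|}\psi'(t)$, Taylor's formula and \eqref{moments} give
$$\frac{\psi(\cdot+a)-A(\psi+p)}{\psi'}=O(\delta),\quad\frac{B(\psi+p)}{\psi'}=B'(0)+O(\delta).$$
Both estimates hold in the norm $\lip\cdot$, with constants that depend only on $A$ and $B$, provided $\delta\le\min(1,|\sigma|/2)$. Let $\eta$ be the first quotient divided by the second. We fix $\delta$ so small that, for all such $\psi$, $a$ and $p$,
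\begin{equation}\label{steer}
(A+\eta B)(\psi+p)=\psi(\cdot+a),\qquad\lip\eta\le1/24 .
\end{equation}
In addition, $B(\psi+p)$ and its derivative are bounded by $C\psi'$.

Thus a front can be cleaned of small perturbations and moved. The next lemma uses this to pull two fronts apart.

\begin{lemma}\label{lem:walls}
Suppose $N_0<\infty$. There is a constant $C_1$ with the following property. If $|p|,|p'|\le\delta\varphi'$, if $\psi$ is a front, and if $\lambda\in\rea$ and $\beta>0$ satisfy $|\lambda|\psi'(t)\le\beta^2e^{-\delta t}$ for all $t$, then
$$N(\varphi)\le N(\varphi+p+\lambda\psi)+C_1\beta .$$
\end{lemma}

{\em Proof:} On each cell $[kh,(k+1)h)$, an absolutely continuous $f$ equals
$$f(kh)+\int_{kh}^{(k+1)h}f'(r)1_{[r,(k+1)h)}\,dr .$$
Summing over the cells gives
\begin{equation}\label{err}
N(f)\le(2N_0/h)\|f\|_{1,1}.
\end{equation}

Put $p_0=p$, $p_k=0$ for $k\ge1$, $\psi_k=\psi(\cdot+k\delta)$, and $y^{(k)}=\varphi+p_k+\lambda\psi_k$. By \eqref{steer}, there is a control $\eta^+$ that takes $\varphi+p_k$ to $\varphi$, and a control $\eta^-$ that takes $\psi_k$ to $\psi_{k+1}$.

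Let $\chi$ be $0$ up to a time $r_k$, be $1$ after $r_k+1$, and be linear in between. Then $\eta=\chi\eta^++(1-\chi)\eta^-$ is admissible, and $(A+\eta B)y^{(k)}=y^{(k+1)}+f_k$ with
$$f_k=(\eta^--\eta^+)\big[(1-\chi)B(\varphi+p_k)-\chi\lambda B\psi_k\big].$$
The first term in brackets lives on $t\le r_k+1$ and the second on $t\ge r_k$. Hence
$$\|f_k\|_{1,1}\le C\big(e^{\delta r_k}+\beta^2e^{-k\delta^2}e^{-\delta r_k}\big).$$

Choose $r_k$ so that $e^{\delta r_k}=\beta e^{-k\delta^2/2}$. Lemma~\ref{lem:control} and \eqref{err} give
$$N(y^{(k+1)})\le N(y^{(k)})+C\beta e^{-k\delta^2/2}.$$
Finally, $y^{(k)}\to\varphi+\lambda$ boundedly and pointwise, and $N(\varphi+\lambda)=N(\varphi)$. Summing over $k$ and using lower semicontinuity proves the lemma. \hfill$\square$

\begin{lemma}\label{lem:unbounded}
If \eqref{ridge} fails, then $N_0=\infty$ for all sufficiently small $h$.
\end{lemma}

{\em Proof:} Let $h$ satisfy \eqref{seed} and suppose $N_0<\infty$. Lemma~\ref{lem:walls} with $p=0$, $\psi=\varphi$, $\lambda=-1$ and $\beta=1$ gives $N(\varphi)<\infty$. Also $N(\varphi)>0$, because $G\varphi$ is not constant. We shall show that $N(\varphi)=0$.

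We may assume $\kappa_*>0$. Otherwise we reflect time in $N$, $A$, $B$ and $\mathcal H$. The argument for fronts does not use causality, and needs exponential moments of the kernels only for $|\kappa|<|\sigma|$.

Fix $0<\kappa<\min(\kappa_*,\delta/2)$ and, by Lemma~\ref{lem:sign}, $H\in\mathcal H$ with $H(\kappa)<0$. Define the front
$$\psi(t)=\int_0^\infty\kappa e^{-\kappa r}\varphi(t+r)\,dr .$$
Then $N(H\psi)\le N(\psi)\le N(\varphi)$, and
\begin{equation}\label{right}
1-\psi(t)\le e^{-\delta t},\qquad\psi'(t)\le\kappa e^{-\delta t}.
\end{equation}
Extending the integral to $r\in\rea$ gives, for all $t$,
\begin{equation}\label{left}
\psi(t)=c_\kappa e^{\kappa t}-Q(t),\qquad|Q|,|Q'|\le\frac{2\kappa}{\delta}e^{\delta t},
\end{equation}
where $c_\kappa$ is a constant and $Q$ is the integral over $r<0$.

For large $X$ put
$$\varepsilon=\frac{\delta^3e^{-\delta X}}{16\kappa},\qquad\alpha=\frac{\varepsilon e^{\kappa X}}{|H(\kappa)|}.$$
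Both tend to zero as $X\to\infty$. The signal $y=(1-\alpha)\varphi+\alpha H\psi$ therefore satisfies $N(y)\le N(\varphi)$. Write it as
\begin{align*}
y&=(1+\varepsilon)\varphi+p-\varepsilon\psi(\cdot+X),\\
p&=\alpha(H\psi-\varphi)+\varepsilon\big(\psi(\cdot+X)-\varphi\big).
\end{align*}

Insert \eqref{left} into $p$. Because $H(\kappa)<0$, the two terms in $e^{\kappa t}$ cancel, and
$$p=-\alpha HQ-\varepsilon Q(\cdot+X)-(\alpha+\varepsilon)\varphi .$$
Hence $|p|,|p'|\le(\delta^2/8+o(1))e^{\delta t}$ for $t\le0$, where $o(1)$ refers to $X\to\infty$ and is uniform in $t$. For $t\ge0$, eq.~\eqref{right} and $H(0)=1$ give $|p|,|p'|\le o(1)e^{-\delta t}$. So $|p|,|p'|\le\delta\varphi'$ for large $X$. Moreover, by \eqref{right},
$$\varepsilon\psi'(t+X)\le\beta^2e^{-\delta t},\qquad\beta=4\varepsilon\kappa\delta^{-3/2}.$$

Lemma~\ref{lem:walls}, applied to $y/(1+\varepsilon)$, now yields
$$N(\varphi)\le\frac{N(\varphi)}{1+\varepsilon}+4C_1\varepsilon\kappa\delta^{-3/2}.$$
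Thus $N(\varphi)\le8C_1\kappa\delta^{-3/2}$. Neither $C_1$ nor $\delta$ depends on $\kappa$, so letting $\kappa\to0$ gives the contradiction. \hfill$\square$

\subsection{Consensus among agents}

We say that $G$ has a \emph{dominant pole} if $\sigma$ is a pole of $G$, of any order, and no other pole has real part $\sigma$. The following is a continuous-time analogue of the results in \cite{deangelis}. It is proved in Appendix~A.

\begin{lemma}\label{lem:powers}
If $G$ has a dominant pole, the following are equivalent:
\begin{enumerate}
\item $|G(\kappa+\ii\omega)|<G(\kappa)$ for all $\kappa>\sigma$ and $\omega\ne0$;
\item the convolution power $g^{*m}$ is positive on $(0,\infty)$ for all large $m$;
\item $g^{*m}\ge0$ for some $m\ge1$.
\end{enumerate}
\end{lemma}

Let $K_m(t,r)$ be the kernel of $GS_{m-1}G\cdots S_1G$, where the $S_k$ are $\bar\tau$-samplers. It integrates to one in $r$ and decays exponentially in $t-r$, uniformly in the samplers. We call $m$ \emph{averaging} if two conditions hold for all choices of samplers:
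\begin{itemize}
\item $K_m\ge0$;
\item $K_m(t,r)$ is bounded away from zero when $t-r$ lies in any given compact subset of $[T_m,\infty)$.
\end{itemize}
Here $T_m$ and the lower bounds must not depend on the samplers. By composition of kernels, sums of averaging integers are averaging.

\begin{lemma}\label{lem:robust}
Let $G$ have a dominant pole and satisfy the conditions of Lemma~\ref{lem:powers}. Then there are $m_0$ and $\bar\tau>0$ such that every $m\ge m_0$ is averaging.
\end{lemma}

{\em Proof:} Take $m_0\ge2$ such that $g^{*m}>0$ on $(0,\infty)$ for $m\ge m_0$. It suffices to treat the finitely many $m$ with $m_0\le m<2m_0$. Let $\bar\tau\le1$ and $T=t-r$. Then $K_m(t,r)$ is the integral of $\prod_{j=1}^mg(a_j-d_j)$ over the simplex $a_j\ge0$, $\sum a_j=T$. The $d_j\in[0,\bar\tau]$ are the ages of the samples and depend on the point of the simplex.

Since $G>0$ on $(\sigma,\infty)$, the function $g$ is positive on some interval $(0,T_0]$. Also, $g(t)$ is asymptotic to a positive multiple of $t^{k-1}e^{\sigma t}$, where $k$ is the order of the dominant pole.

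If $T\le T_0$, the integrand is nonnegative.

For large $T$, the region where all $a_j\ge T/(2m)$ contributes at least a positive multiple of $T^{mk-1}e^{\sigma T}$. The integrand can be negative only where some $a_j$ is below a fixed constant, and that region contributes $O(T^{mk-2}e^{\sigma T})$. So $K_m$ has a positive lower bound of order $T^{mk-1}e^{\sigma T}$ for $T\ge T'$, with $T'$ independent of $\bar\tau\le1$.

For $T_0\le T\le T'$ we have $K_m(t,r)=g^{*m}(T)+O(\bar\tau)$ uniformly. This is bounded away from zero when $\bar\tau$ is small. \hfill$\square$

\begin{lemma}\label{lem:consensus}
If every $m\ge m_0$ is averaging, consensus is reached on every rooted graph under every $\bar\tau$-schedule. Moreover $\|z(t)\|\le C\|z(0)\|$, with $C$ independent of the graph and of the schedule.
\end{lemma}

{\em Proof:} Substituting \eqref{agent} into itself gives
\begin{equation}\label{paths}
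y_i(t)=\sum_\pi w_\pi\int_0^tK_\pi(t,r)u_{j(\pi)}(r)\,dr+f_{i,m}(t).
\end{equation}
The sum is over the walks $\pi$ with $m$ vertices that end at $i$, and $j(\pi)$ is the first vertex. The weights $w_\pi>0$ sum to one, and each $K_\pi$ is a kernel of type $K_m$. The initial state contributes $|f_{i,m}(t)|\le C_m\|z(0)\|e^{-\epsilon t}$, where $C_m$ and $\epsilon>0$ do not depend on the graph or the schedule.

\emph{Boundedness.} Take $m=m_0$ and $\Delta>0$ with $\int_0^\Delta|g|\le1/2$. Then $K_\pi(t,\cdot)$ has mass at most $1/2$ on $[t-\Delta,t]$. Let $Y_k$ be the largest modulus of an output or held value up to time $k\Delta$. Eq.~\eqref{paths} gives
$$Y_{k+1}\le\tfrac12(Y_k+Y_{k+1})+C\|z(0)\|e^{-\epsilon k\Delta}.$$
So $Y_k\le C\|z(0)\|$ for all $k$. Since $F$ is Hurwitz, the bound on $z$ follows. The same bound applies from any initial time, and to the deviation from any consensus equilibrium.

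\emph{Convergence.} Let $M=\limsup_t\max_iy_i(t)$, and choose $i$ and $t_k\to\infty$ with $y_i(t_k)\to M$. All inputs satisfy $\limsup u_j\le M$. Since the kernels are nonnegative, \eqref{paths} forces
$$\int_0^{t_k}K_\pi(t_k,r)\,|M-u_{j(\pi)}(r)|\,dr\to0$$
for every walk $\pi$ to $i$ with at least $m_0$ vertices.

The roots listen only to roots, and each root lies on a closed walk. So each root $j$ starts such a walk $\pi$. Hence there is $T_*$ such that $u_j(t_k-\cdot)\to M$ in $L^1[T_*,T]$, for every root $j$ and every $T>T_*$.

Because $F$ is Hurwitz and $z$ is bounded, the state of the roots at time $t_k-T_*$, including their held values, tends to the equilibrium with output $M$. By the stability bound for this subnetwork, their outputs converge to $M$.

The same reasoning shows that they converge to $\liminf_t\min_iy_i(t)$. The two limits coincide, so all outputs converge to $M$ and all states converge to the corresponding equilibrium. \hfill$\square$

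\medskip
We can now state the main result.

\begin{theorem}\label{main}
Consider the network \eqref{agent} with $F$ Hurwitz and $G(0)=1$.
\begin{enumerate}
\item[(a)] If \eqref{ridge} fails, then $\tau^*=0$. More precisely, for every $\bar\tau>0$, every sufficiently long directed cycle has an unbounded solution under some repeating $\bar\tau$-schedule.
\item[(b)] If $G$ has a dominant pole and \eqref{ridge} holds strictly for $\omega\ne0$, then $\tau^*>0$.
\item[(c)] If $g(t)>0$ for all $t>0$, then $\tau^*=\infty$.
\end{enumerate}
\end{theorem}

{\em Proof:} For (a), apply Lemmas~\ref{lem:unbounded} and \ref{lem:cycle} with a sufficiently small $h\le\bar\tau/2$. Part (b) follows from Lemmas~\ref{lem:powers}--\ref{lem:consensus}. In (c), $m=1$ is averaging for every $\bar\tau$, hence so is every $m$, and Lemma~\ref{lem:consensus} applies. \hfill$\square$

\medskip
Part (c) is the familiar averaging mechanism and is included for completeness. The theorem leaves undecided only borderline agents: those that satisfy \eqref{ridge} but attain equality off the real axis, or have further poles on the line $\re s=\sigma$. No protocol of the form \eqref{pd} is left undecided.

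\begin{corollary}\label{cor:pd}
For protocol \eqref{pd}, $\tau^*=\infty$ if
\begin{equation}\label{region}
k_d^2\ge4k_p\quad\text{and}\quad0\le k_v\le\frac{k_d+\sqrt{k_d^2-4k_p}}{2},
\end{equation}
and $\tau^*=0$ otherwise.
\end{corollary}

{\em Proof:} If $k_d^2<4k_p$, the poles are $\sigma\pm\ii\omega_0$ with $\omega_0\ne0$. As $\kappa\downarrow\sigma$, $|G(\kappa+\ii\omega_0)|\to\infty$ while $G(\kappa)$ stays bounded. So \eqref{ridge} fails.

Otherwise, write the denominator of \eqref{Gpd} as $(s+a_1)(s+a_2)$ with $0<a_1\le a_2$. The second condition in \eqref{region} reads $0\le k_v\le a_2$. If it fails, $G$ vanishes at $-k_p/k_v>-a_1=\sigma$, which violates \eqref{ridge}. If it holds, then
$$G(s)=\frac{k_v}{s+a_2}+\frac{a_1(a_2-k_v)}{(s+a_1)(s+a_2)}$$
shows that $g>0$ on $(0,\infty)$. Apply Theorem~\ref{main}. \hfill$\square$

\section{Examples}\label{sec:ex}

\emph{The protocols of \cite{zareh}.} The choice $k_v=k_d$ never satisfies \eqref{region}. This is expected, since it also violates \eqref{cont}. For $k_v=0$, continuous exchange works on all rooted graphs when $k_d^2\ge2k_p$, whereas a graph-independent sampling bound exists exactly when $k_d^2\ge4k_p$. The gains $k_p=1$, $k_d=2$ used in \cite{zareh} lie on this boundary. With them, position-only exchange tolerates arbitrary bounded intervals on every rooted graph.

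\emph{An almost critically damped agent.} Take $k_p=1$, $k_d=1.9$ and $k_v=0$. The step response overshoots by less than $10^{-4}$, and \eqref{cont} holds with a wide margin. However, $\sigma=-0.95$ and
$$G(-0.9)=10,\qquad|G(-0.9+0.3\ii)|=10\sqrt{10}.$$
Hence $\tau^*=0$.

\emph{Open strings.} Lemma~\ref{lem:unbounded} involves no feedback loop. It shows that, if \eqref{ridge} fails, then for every $\bar\tau>0$ a unit input pulse of duration at most $\bar\tau$ can produce an arbitrarily large output at the end of a long enough string, for suitable sampling intervals of at most $\bar\tau$. On a string, \eqref{pd} with $k_v<k_d$ is the constant time-headway law with headway $(k_d-k_v)/k_p$. When the predecessor's position and velocity are sampled and held, the frequency test \eqref{cont} thus does not bound peak amplification uniformly in the length and the schedule.

\emph{A sign-changing impulse response with positive margin.} Let
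$$g(t)=e^{-t}\big((t-1)^2-\varepsilon\big)/(1-\varepsilon),\qquad t\ge0.$$
The only pole is $-1$, and $g(1)<0$ for $0<\varepsilon<1$. We have $g*g=te^{-t}q_\varepsilon(t)$, where $q_\varepsilon$ is a quartic polynomial whose coefficients are continuous in $\varepsilon$. The polynomial $q_0$ is positive on $[0,\infty)$, because $q_0(0)=1$ and $g\ge0$ when $\varepsilon=0$. Its leading coefficient is $1/30$. So $g*g\ge0$ for small $\varepsilon>0$, and $\tau^*>0$ by Lemma~\ref{lem:powers} and Theorem~\ref{main}(b).

\section{Conclusions and future work}\label{sec:concl}

For the linear agents \eqref{agent} on directed graphs with independent clocks, the existence of a graph-independent sampling bound is not decided by the usual test on the imaginary axis. Apart from borderline cases, it is decided by the ridge inequality in the whole half-plane of convergence, or equivalently by the positivity of high convolution powers of the impulse response. For the PD-type protocol \eqref{pd} the margin is zero or infinite.

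Three questions remain open.

--- How long must the cycle be? Lemma~\ref{lem:unbounded} is proved by contradiction and gives no estimate. The length may be very large when $\bar\tau$ is small.

--- What happens in the borderline cases left by Theorem~\ref{main}?

--- What replaces \eqref{ridge} when the agents are different, or exchange several coupled outputs?

\begin{thebibliography}{99}
\bibitem{zareh} M. Zareh, D. V. Dimarogonas, M. Franceschelli, K. H. Johansson, and C. Seatzu, ``Consensus in multi-agent systems with second-order dynamics and non-periodic sampled-data exchange,'' arXiv:1407.3006, 2014.
\bibitem{zareh2} M. Zareh {\em et al.}, ``Consensus in multi-agent systems with non-periodic sampled-data exchange and uncertain network topology,'' arXiv:1409.2017, 2014.
\bibitem{xiaowang} F. Xiao and L. Wang, ``Asynchronous consensus in continuous-time multi-agent systems with switching topology and time-varying delays,'' {\em IEEE Trans.\ Autom.\ Control}, vol.~53, 2008.
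\bibitem{qingao} J. Qin and H. Gao, ``A sufficient condition for convergence of sampled-data consensus for double-integrator dynamics with nonuniform and time-varying communication delays,'' {\em IEEE Trans.\ Autom.\ Control}, vol.~57, pp.~2417--2422, 2012.
\bibitem{abdessameud} A. Abdessameud, I. G. Polushin, and A. Tayebi, ``On the synchronization of second-order nonlinear systems with communication constraints,'' arXiv:1505.01246, 2015.
\bibitem{lunze} J. Lunze, ``Adaptive cruise control with guaranteed collision avoidance,'' {\em IEEE Trans.\ Intell.\ Transp.\ Syst.}, vol.~20, 2019.
\bibitem{leespong} D. Lee and M. W. Spong, ``Agreement with non-uniform information delays,'' in {\em Proc.\ American Control Conf.}, 2006.
\bibitem{thomee} V. Thom\'ee, ``Stability of difference schemes in the maximum-norm,'' {\em J. Differential Equations}, vol.~1, 1965.
\bibitem{xiaoshiren} F. Xiao, Y. Shi, and W. Ren, ``Robustness analysis of asynchronous sampled-data multi-agent networks with time-varying delays,'' arXiv:1710.02014, 2017.
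\bibitem{tegling} E. Tegling, B. Bamieh, and H. Sandberg, ``Scale fragilities in localized consensus dynamics,'' {\em Automatica}, vol.~153, 2023.
\bibitem{barkai} G. Barkai and I.-C. Mor\u{a}rescu, ``How network perturbations distort agreement trajectories in LTI multi-agent systems,'' arXiv:2607.18913, 2026.
\bibitem{chazan} D. Chazan and W. Miranker, ``Chaotic relaxation,'' {\em Linear Algebra Appl.}, vol.~2, 1969.
\bibitem{linnik} Yu.\ V. Linnik and I. V. Ostrovskii, {\em Decomposition of Random Variables and Vectors}. AMS, 1977.
\bibitem{deangelis} V. De Angelis, ``Asymptotic expansions and positivity of coefficients for large powers of analytic functions,'' {\em Int.\ J. Math.\ Math.\ Sci.}, 2003.
\bibitem{michelen} M. Michelen and J. Sahasrabudhe, ``A characterization of polynomials whose high powers have non-negative coefficients,'' {\em Discrete Analysis}, 2020.
\bibitem{bergerwang} M. A. Berger and Y. Wang, ``Bounded semigroups of matrices,'' {\em Linear Algebra Appl.}, vol.~166, pp.~21--27, 1992.
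\bibitem{kozyakin} V. S. Kozyakin, N. A. Kuznetsov, and A. V. Pokrovskii, ``Transients in quasi-controllable systems. Overshooting, stability and instability,'' in {\em Proc.\ IFAC World Congress}, 1993.
\bibitem{khanin} K. Khanin, D. Khmelev, and A. Sobolevskii, ``On the velocities of Lagrangian minimizers,'' {\em Moscow Math.\ J.}, vol.~5, 2005.
\end{thebibliography}

\section*{Appendix A}

This appendix proves Lemma~\ref{lem:powers}. Clearly 2) implies 3). If 3) holds, the triangle inequality in the Laplace integral gives $|G(\kappa+\ii\omega)|^m<G(\kappa)^m$ for $\omega\ne0$. Then $G$ has no zero in $(\sigma,\infty)$, so it is positive there, and 1) follows.

Assume 1), and put $L=\log G$ near the real half-line $(\sigma,\infty)$. We derive 2) by the saddle-point method, as in \cite{deangelis}.

\subsection*{Step 1: $L''>0$}
Since $G$ is rational and not constant, there are $j\ge2$ and a real $\mu\ne0$ with
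$$L(\kappa+s)=L(\kappa)+L'(\kappa)s+\mu s^j+O(s^{j+1}).$$
By 1), $\re L(\kappa+s)\le L(\kappa+\re s)$ for small $s$. By scaling, $\mu\re(s^j)\le\mu(\re s)^j$ for all complex $s$. The choice $s=e^{\ii\pi/j}$ excludes $\mu<0$, and then $s=e^{2\ii\pi/j}$ excludes $j\ge3$. Thus $L''(\kappa)>0$.

\subsection*{Step 2: a uniform bound}
Let $k$ be the order of the dominant pole and $r\ge1$ the relative degree of $G$. Define
$$\Psi_\kappa(x)=G\big(\kappa+\ii(\kappa-\sigma)x\big)/G(\kappa).$$
This tends to $(1+\ii x)^{-k}$ as $\kappa\downarrow\sigma$ and to $(1+\ii x)^{-r}$ as $\kappa\to\infty$, locally uniformly in the strip $|\operatorname{Im}x|<1$. So $\Psi_\kappa$ is a continuous family of analytic functions over the compact interval $[\sigma,\infty]$. In particular, $V_\kappa=(\kappa-\sigma)^2L''(\kappa)$ is bounded above and away from zero.

Let $q(a)=a^{-k}$ for $0<a\le1$ and $q(a)=a^{-r}$ for $a\ge1$. Because the pole is dominant, $|G(s)|\le Cq(|s-\sigma|)$ for $\re s>\sigma$. Also $G(\kappa)\ge q(\kappa-\sigma)/C$. Hence $|\Psi_\kappa(x)|\le C/|1+\ii x|$ for real $x$.

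We use this bound for large $|x|$, the lower bound on $V_\kappa$ for small $|x|$, and condition 1) with compactness in between. Together they give $c_0>0$ such that, for all $\kappa$ and all real $x$,
\begin{equation}\label{dom}
|\Psi_\kappa(x)|\le(1+c_0x^2)^{-1/2}.
\end{equation}

\subsection*{Step 3: inversion}
The function $-L'$ decreases from $\infty$ to $0$. Given $t>0$ and $m\ge2$, choose $\kappa$ with $-mL'(\kappa)=t$. Laplace inversion along $\re s=\kappa$ shows that $g^{*m}(t)$ is a positive multiple of
$$\int_\rea\Psi_\kappa(x/\sqrt m)^m\,e^{-\ii\sqrt m\,(\kappa-\sigma)L'(\kappa)x}\,dx .$$
As $m\to\infty$, the difference between the integrand and $e^{-V_\kappa x^2/2}$ tends to zero, uniformly in $\kappa$ and locally uniformly in $x$. By \eqref{dom}, the integrand is dominated by $(1+c_0x^2/2)^{-1}$. The integral therefore equals $\sqrt{2\pi/V_\kappa}+o(1)$ uniformly in $\kappa$. It is positive for all $t>0$ once $m$ is large, which proves 2). \hfill$\square$

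\end{document}
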